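\documentclass{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\xopt}{\mathbf{x}^\star}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\operatorname{En}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smax}{\sigma_{\max}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the Optimal Corruption Tolerance of Polynomial-Time Solvers\\ for Linear Systems, Assuming Randomized ETH}
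\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile Kaczmarz methods solve linear systems in which a fraction $\beta$ of the right hand side is adversarially corrupted. Their guarantees for general matrices require $\beta\lesssim\kappa_p^{-2}$, where $\kappa_p$ is the squared ratio of the norm of the matrix to the least singular value of any submatrix holding a fraction $p$ of the rows. The solution, however, is unique whenever $\kappa_p$ is finite and $\beta\le(1-p)/2$.

We determine how much of this gap efficient algorithms can close in the worst case. For matrices with unit rows and at least two columns, and assuming the randomized Exponential Time Hypothesis (ETH), the threshold within the uniqueness range is $\beta\asymp(1-p)/(p^3\kappa_p)$, up to absolute constants. Below it, an averaged block Kaczmarz method that clips large residuals converges linearly; this half needs no hypothesis. Above it, no polynomial-time algorithm can reduce the initial error by any fixed factor. The hardness holds even when the uncorrupted equations are exact and $\beta$, $\kappa_p$ and the aspect ratio are constants. Measured by the distortion $\Delta$ of the column space, the same construction gives the sharp constant: the fraction $1/(4\Delta^2)$ corrected by $\ell_1$ minimization is optimal as $\Delta\to\infty$.
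\end{abstract}

\section{Introduction}

Consider a matrix $\mA\in\R^{m\times n}$ with unit rows, an unknown $\xopt\in\R^n$, and data $\vb=\mA\xopt+\vb^c$. The vector $\vb^c$ has at most $\beta m$ nonzero entries, whose positions and values are arbitrary. We call $\mA\vx=\vb$ a \emph{$\beta$-corrupted system}. It models measurements of which most are exact and a few are useless.

Quantile Kaczmarz methods \cite{HNRS,Ste,CJNR} recover $\xopt$ by ignoring equations with large residuals. For general matrices, their theory rests on the \emph{row-restricted condition number}
\begin{equation}\label{eq:kappa}
\kappa_p(\mA):=\frac{\smax^2(\mA)}{\sigma^2_{p,\min}(\mA)},\qquad
\sigma_{p,\min}(\mA):=\min_{|\tau|\ge pm}\ \min_{\norm{\vx}=1}\norm{\mA_\tau\vx}.
\end{equation}
Cheng, Jarman, Needell and Rebrova \cite{CJNR} showed that their block method QuantileABK converges linearly when $\beta$ is at most of order $\kappa_p^{-2}$. They compared two ways of forming blocks, and suggested that the history of the residuals might help to identify corrupted rows.

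Their bound leaves much room. If $\kappa_p<\infty$ and $\beta\le(1-p)/2$, then two candidate solutions satisfy $pm$ common equations and hence coincide. So exhaustive search tolerates a fraction of corruptions that does not depend on $\kappa_p$ at all. Could a better blocking, a better step size, or a longer memory do the same? If not, what is the correct dependence? We answer both questions.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:upper}]
There are absolute constants $c,C>0$ with the following property. Fix rational $p\in(0,1)$ and $0<\beta\le(1-p)/2$, and consider $\beta$-corrupted systems with $n\ge2$. On those with $\beta\kappa_p\le c(1-p)/p^3$, a clipped form of QuantileABK converges linearly. Assuming randomized ETH, no polynomial-time algorithm solves all those with $\beta\kappa_p\le C(1-p)/p^3$, even approximately.
\end{theorem}

The lower bound is the main contribution. For example, it shows that correcting one equation in a million is hard even when every $1\%$ of the rows forms a submatrix with bounded condition number. Only the size of that bound separates such systems from easy ones.

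\subsection{Organization}
The rest of this section fixes notation, reviews earlier work and states the results. Section~\ref{sec:method} describes the clipped method. Section~\ref{sec:theory} proves its convergence and then the lower bounds. Section~\ref{sec:stall} shows that QuantileABK itself does not reach the threshold, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Notation}
We write $\va_i$ for the rows of $\mA$, $\mA_\tau$ for the rows indexed by $\tau\subseteq[m]$, and $\norm{\cdot}$ for the Euclidean or operator norm. Quantities such as $pm$, $qm$, $\beta m$ and $m/2$ are taken to be integers. The quantile $Q_q(\vx)$ is the $qm$-th smallest of the numbers $|\ip{\va_i}{\vx}-b_i|$. The \emph{distortion} of a full rank matrix is
\[
\Delta(\mA):=\max_{\vx\ne0}\frac{\sqrt m\,\norm{\mA\vx}}{\norm{\mA\vx}_1}.
\]
The letters $c,C$ stand for positive absolute constants, not always the same ones. An algorithm receives a system as a list of rational equations. The quantities $\kappa_p$ and $\Delta$ refer to the system obtained by scaling each equation to have a unit row.

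\emph{Randomized ETH} is the hypothesis that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

\subsection{Background \& Related Work}

\subsubsection{Quantile Kaczmarz Methods}
Haddock, Needell, Rebrova and Swartworth \cite{HNRS} introduced quantile methods and analyzed them for random matrices. Steinerberger \cite{Ste} gave a deterministic guarantee in terms of \eqref{eq:kappa}. QuantileABK uses the rows $\tau=\{i:|\ip{\va_i}{\vx}-b_i|<Q_q(\vx)\}$ together, through the update
\begin{equation}\label{eq:qabk}
\vx\leftarrow\vx-\frac{\alpha}{|\tau|}\sum_{i\in\tau}(\ip{\va_i}{\vx}-b_i)\va_i .
\end{equation}

\begin{theorem}[Cheng et al.\ \cite{CJNR}]\label{thm:cjnr}
If $\beta<q<1-\beta$ and $\beta\kappa_{q-\beta}^2<1-q-\beta$, then QuantileABK with a suitable step size converges linearly on every $\beta$-corrupted system with matrix $\mA$.
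\end{theorem}

Conditions of this type remain in use \cite{LR}. The recent analysis of averaged quantile methods with noise in \cite{SR} also requires $\beta\lesssim\kappa_{q-\beta}^{-2}$.

\subsubsection{Decoding by Linear Programming}
One may instead minimize $\norm{\mA\vx-\vb}_1$ \cite{CT}. If $|S|\le\beta m$, then $\norm{\mA_S\vx}_1\le\sqrt\beta\,\Delta\norm{\mA\vx}_1$. This gives the following standard guarantee.

\begin{theorem}[see \cite{KT,GLR}]\label{thm:l1}
If $\Delta(\mA)<1/(2\sqrt\beta)$, then $\xopt$ is the unique minimizer of $\norm{\mA\vx-\vb}_1$ for every $\beta$-corrupted system with matrix $\mA$.
\end{theorem}

A similar argument lets linear programming tolerate $\beta$ of order $1/\kappa_p$ for fixed $p$. Our upper bound reaches this order at the cost per step of a block Kaczmarz method.

\subsubsection{Hardness Results}
Minimizing the number of violated equations is NP-hard, even approximately \cite{ABSS}, and so is finding the sparsest vector in a real subspace, under randomized reductions \cite{BGLR}. Kudria and Luo \cite{KL} proved that decoding codes over a fixed finite field is NP-hard under randomized reductions, even within the unique decoding radius. These results concern Hamming weight and do not bound $\kappa_p$. Barak et al.\ \cite{BBH} proved ETH-hardness of the $2\to4$ norm, which is an analytic measure of sparsity, without a promise of an exactly sparse or unique solution.

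Closest in form to our result is that of Lin, Mirrokni and Woodruff \cite{LMW}. Under a Small-Set Expansion hypothesis, they show that sparse least squares cannot be approximately optimized if the support may grow by only $\kappa^{1-\gamma}$, where $\kappa$ is a column-restricted condition number and $\gamma>0$ is fixed. Their matrices have full column rank, so the difficulty comes from a nonzero optimal residual. In our problem the uncorrupted equations hold exactly. We know of no earlier hardness result for corrupted systems with bounded $\kappa_p$.

\subsection{Summary of Main Results}

\begin{definition}
A class of corrupted systems is \emph{intractable} if, for every $\rho<1$, no randomized polynomial-time algorithm does the following on all systems of the class: with probability at least $2/3$, return $\vx$ with $\norm{\vx-\xopt}\le\rho\norm{\xopt}$.
\end{definition}

\begin{theorem}\label{thm:main}
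Assume randomized ETH. There is an absolute constant $C$ such that for all rational $p\in(0,1)$ and $0<\beta\le(1-p)/2$, and every integer $R\ge R_0(p,\beta)$, the class of $\beta$-corrupted systems with
\[
m=Rn\qquad\text{and}\qquad\kappa_p\le\frac{C(1-p)}{p^3\beta}
\]
is intractable.
\end{theorem}

The same systems show that the constant in Theorem~\ref{thm:l1} is asymptotically optimal.

\begin{theorem}\label{thm:sharp}
Assume randomized ETH. There is an absolute constant $C$ such that for all rational $0<\beta\le1/4$, and every integer $R\ge R_0(\beta)$, the class of $\beta$-corrupted systems with
\[
m=Rn,\qquad\kappa_{1/2}\le\frac C\beta\qquad\text{and}\qquad\Delta\le\frac1{2\sqrt\beta}+C
\]
is intractable.
\end{theorem}

The matching upper bound is unconditional. It removes the square from Theorem~\ref{thm:cjnr}.

\begin{theorem}\label{thm:clip}
Consider a $\beta$-corrupted system with $\beta<q<1-\beta$ and $\kappa_{q-\beta}<\infty$. Suppose that $\beta\kappa_{q-\beta}\le4\epsilon^2(1-q-\beta)$ for some $0\le\epsilon<1$. Then Algorithm~\ref{alg:clip}, with $\alpha=(1-\epsilon)m/(5\smax^2)$ and any $\vx_0$, satisfies
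\[
\norm{\vx_k-\xopt}^2\le\Big(1-\frac{(1-\epsilon)^2}{5\kappa_{q-\beta}}\Big)^k\norm{\vx_0-\xopt}^2 .
\]
\end{theorem}

\begin{corollary}\label{cor:upper}
There is an absolute constant $c>0$ such that, if $n\ge2$, $p\in(0,1)$, $\beta>0$ and $\kappa_p\le c(1-p)/(p^3\beta)$, then Algorithm~\ref{alg:clip} with $q=\max\{p,1/2\}+\beta$ and $\alpha=m/(10\smax^2)$ multiplies the squared error by at most $1-1/(20\kappa_p)$ at every step.
\end{corollary}

The main obstacle to Theorem~\ref{thm:main} is that its promise concerns every direction $\vx$. The span of $\vb$ and the columns of $\mA$ must contain an exactly sparse vector, but no other direction that is even nearly sparse. We encode a satisfying assignment as a subspace $H$ of a binary vector space, and list each function on that space together with its Fourier transform. For the indicator of $H$, both lists are sparse. We then impose a symmetry and a support condition under which no other function comes close to this. Random sums of list entries become the equations of the system.

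\section{Proposed Method}\label{sec:method}

QuantileABK discards the residuals above the quantile. The method below keeps them and truncates them at the quantile. Each step costs one product with $\mA$, one product with $\mA^\top$, and one selection.

\begin{algorithm}[H]
\caption{Clipped Averaged Block Kaczmarz}\label{alg:clip}
\begin{algorithmic}[1]
\Procedure{ClippedABK}{$\mA,\vb,N,q,\alpha,\vx_0$}
\For{$k=0,\dots,N-1$}
\State $Q\gets Q_q(\vx_k)$
\State $\psi_i\gets\max\{-Q,\min\{Q,\ip{\va_i}{\vx_k}-b_i\}\}$ for all $i\in[m]$
\State $\vx_{k+1}\gets\vx_k-\frac\alpha m\sum_i\psi_i\va_i$
\EndFor
\State \Return $\vx_N$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{remark}
Clipping is due to Huber \cite{Hub}, and steps of length $Q_q$ appear in the QuantileSGD method of \cite{HNRS}. A large quantile lets the corrupted rows do more harm. It also shows that many uncorrupted rows have large residuals, and clipping uses those rows to offset the harm.
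\end{remark}

\section{Theoretical Results}\label{sec:theory}

\subsection{Preliminaries}

For a subset $S$ of a finite vector space over $\F$, let $\En(S)$ count the quadruples in $S^4$ that sum to zero. The Balog--Szemer\'edi--Gowers theorem and Ruzsa's theorem together give the following.

\begin{lemma}[\cite{Ruz,TV}]\label{lem:bsg}
For each $\varepsilon>0$ there is $\delta_1>0$ such that, if $S\neq\emptyset$ and $\En(S)\ge\varepsilon|S|^3$, then some coset $w+U$ of a subspace satisfies $|S\cap(w+U)|\ge\delta_1\max\{|S|,|U|\}$.
\end{lemma}

The next lemma is the usual combination of symmetrization and contraction.

\begin{lemma}[{\cite[Chapters 4 and 6]{LT}}]\label{lem:unif}
Let $\va_1,\dots,\va_m$ be independent with $\E\norm{\va_i}^2\le D$, and let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. Then
\[
\E\sup_{\norm\vx\le1}\Big|\frac1m\sum_i\big(\phi(\ip{\va_i}\vx)-\E\phi(\ip{\va_i}\vx)\big)\Big|\le4\sqrt{D/m}.
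\]
\end{lemma}

We apply it mainly to $\phi_t(y)=\min\{y^2,t^2\}$ with $t\le1/2$. This controls $\sigma_{p,\min}$, because for $|\tau|\ge pm$,
\begin{equation}\label{eq:trim}
\norm{\mA_\tau\vx}^2\ge\sum_{i=1}^m\phi_t(\ip{\va_i}\vx)-(1-p)mt^2 .
\end{equation}

We also use the Berry--Esseen theorem in the following form. A sum of independent centered variables, each bounded by $B$, with total variance $\sigma^2>0$, is within Kolmogorov distance $B/\sigma$ of $N(0,\sigma^2)$.

The last preliminary explains the factor $p^3$.

\begin{lemma}\label{lem:smallp}
If $\mA$ has unit rows, $n\ge2$ and $0<p\le1/2$, then $\sigma_{p,\min}^2\le(280p)^3\sigma^2_{1/2,\min}$.
\end{lemma}
\begin{proof}
Since $\sigma_{p,\min}\le\sigma_{1/2,\min}$, we may assume $280p\le1$ and $\nu:=2\sigma_{1/2,\min}/\sqrt m>0$. Let the unit vector $\vx$ attain $\sigma_{1/2,\min}$. At least $m/4$ rows satisfy $|\ip{\va_i}\vx|\le\nu$. Put $\tilde\vx=\vx+\nu\vg$ with $\vg$ standard Gaussian, and put $t=280p\nu\le\nu$.

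Fix one of these rows. The standard normal density exceeds $1/20$ on $[-2,2]$, so $\PP(|\ip{\va_i}{\tilde\vx}|\le t)\ge t/(10\nu)$. Choose a unit vector $\mathbf u\perp\va_i$ with $\ip{\mathbf u}\vx\ge1-\nu$. The event $\ip{\mathbf u}\vg\ge1$ has probability at least $1/7$, is independent of $\ip{\va_i}{\tilde\vx}$, and implies $\norm{\tilde\vx}\ge1$.

The expected number of rows with both $|\ip{\va_i}{\tilde\vx}|\le t$ and $\norm{\tilde\vx}\ge1$ is therefore at least $mt/(280\nu)=pm$. Some outcome attains this number. Hence $\sigma_{p,\min}^2\le pmt^2=4\cdot280^2p^3\sigma_{1/2,\min}^2$.
\end{proof}

\subsection{Convergence Below the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
Let $\ve=\vx_k-\xopt$ and $\kappa=\kappa_{q-\beta}\geq1$. Let $\tau$ index $qm$ smallest absolute residuals. Let $\tau_1$ and $\tau_2$ be the uncorrupted rows inside and outside $\tau$. Then $|\tau_1|\ge(q-\beta)m$ and $|\tau_2|\ge(1-q-\beta)m$. Put
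\[
u=\norm{\mA_{\tau_1}\ve}\ge\sigma_{q-\beta,\min}\norm\ve,\qquad w=Q\sqrt{|\tau_2|}.
\]
The uncorrupted rows contribute at least $u^2+w^2$ to $\ip\psi{\mA\ve}$. The corrupted rows contribute, in absolute value, at most
\[
Q\sqrt{\beta m}\,\smax\norm\ve\le\sqrt{\frac{\beta\kappa}{1-q-\beta}}\,uw\le\epsilon(u^2+w^2).
\]
Also $\norm\psi^2\le u^2+w^2+\beta mQ^2\le5(u^2+w^2)$, because $\beta\le4(1-q-\beta)$. Therefore
\[
\norm{\ve-\tfrac\alpha m\mA^\top\psi}^2\le\norm\ve^2-\Big(\frac{2\alpha(1-\epsilon)}m-\frac{5\alpha^2\smax^2}{m^2}\Big)(u^2+w^2)\le\Big(1-\frac{(1-\epsilon)^2}{5\kappa}\Big)\norm\ve^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Let $p'=\max\{p,1/2\}$. For small enough $c$ we have $\beta\kappa_{p'}\le(1-p')/4$, using Lemma~\ref{lem:smallp} if $p<1/2$. Then $1-q-\beta\ge(1-p')/2$, so Theorem~\ref{thm:clip} applies with $\epsilon=1/2$. Finally, $\kappa_{p'}\le\kappa_p$.
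\end{proof}

\subsection{Encoding an Assignment as a Subspace}\label{sec:encode}

We now begin the lower bound. In this subsection all arithmetic is over $\F$. Fix an integer $s\ge1$ and put $h=2s^5$. Let $L$ be a sufficiently large multiple of $hs$, and put $\ell=L/s$. Consider $2L$ quadratic equations in $L$ unknowns, with the unknowns arranged in an $\ell\times s$ matrix $X$:
\begin{equation}\label{eq:quad}
\sum_{l,l'\in[\ell]}\ \sum_{a,a'\in[s]}B^{i,t}_{l,a,l',a'}X_{l,a}X_{l',a'}=P_{i,t}\qquad(i\in[\ell],\ t\in[2s]).
\end{equation}
Linear terms are included, as squares. \emph{Until the proof of the main theorems we assume that \eqref{eq:quad} has exactly one solution.} We encode that solution as a subspace of a space of dimension only $O(L/s)$. The way in which the equations are checked follows Freivalds \cite{Fre} and the Merlin--Arthur protocol of Aaronson and Wigderson \cite{AW}.

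Define the $\ell\times h$ matrix $Z$, with columns indexed by $[2s]\times[s]^4$, by
\begin{equation}\label{eq:Z}
Z_{i,(t,a,a',e,e')}=\sum_{l,l'}B^{i,t}_{l,a,l',a'}X_{l,e}X_{l',e'}.
\end{equation}
Then \eqref{eq:quad} reads $\sum_{a,a'}Z_{i,(t,a,a',a,a')}=P_{i,t}$. Cut $X$ and $Z$ into $r_0=\ell/h$ strips $X_j,Z_j$ of $h$ rows each, and form the symmetric matrices
\begin{equation}\label{eq:M}
M_j=\begin{pmatrix}0&X_j&0&0\\X_j^\top&0&0&0\\0&0&0&Z_j\\0&0&Z_j^\top&0\end{pmatrix}\qquad(j\le r_0)
\end{equation}
of order $d=3h+s$. A vector $v\in\F^d$ has corresponding parts $v^{(1)},\dots,v^{(4)}$. Let $o\mapsto\bar o$ exchange $1$ with $2$ and $3$ with $4$.

Let $\mathcal C$ be a binary linear code of length $r=2r_0$, dimension $r_0$ and minimum distance greater than $2^d$, whose first $r_0$ coordinates carry the message. For large $L$, the greedy Gilbert--Varshamov construction finds one in time $2^{O(r)}$. Encode $M_1,\dots,M_{r_0}$ entry by entry. This gives $M_1,\dots,M_r$, all of the shape \eqref{eq:M}.

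Let $G=G_0\oplus G_1\oplus\dots\oplus G_r$. Here $G_0$ consists of tuples $(u,y_1,\dots,y_r)$, and $G_j$ consists of pairs $(v_j,z_j)$, with all these vectors in $\F^d$. Then
\begin{equation}\label{eq:dim}
\dim G=d(3r+1)\le32L/s .
\end{equation}
The solution is encoded by $E^\star=E_0^\star\oplus\dots\oplus E_r^\star$, where
\[
E_0^\star=\{(u,M_1u,\dots,M_ru):u\in\F^d\},\qquad E_j^\star=\{(v,M_jv):v\in\F^d\}.
\]
Its dimension is $d(r+1)$. For $g\in G$ put
\[
\bar u=u^{(2)}\in\F^s,\quad\bar y=(y_j^{(1)})_{j\le r_0}\in\F^\ell,\quad\bar v=(v_j^{(3)})_{j\le r_0}\in\F^\ell,\quad\bar z=\sum_{j\le r_0}z_j^{(4)}\in\F^h .
\]
On $E^\star$ we have $\bar y=X\bar u$ and $\bar z=Z^\top\bar v$. A triple $(g,g',g'')\in G^3$ \emph{passes} if the following hold for all values of the free indices. Primes on vectors indicate the element from which they are taken.
\begin{enumerate}
\item[(T1)] Each of the $d$ coordinate sequences of $(y_1,\dots,y_r)$ lies in $\mathcal C$.
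\item[(T2)] $v_j\cdot y_j'=z_j\cdot u'$.
\item[(T3)] $v_j^{(o)}\cdot(z_j')^{(o)}=z_j^{(\bar o)}\cdot(v_j')^{(\bar o)}$.
\item[(T4)] $\sum_{a,a'}\bar z_{t,a,a',a,a'}=\sum_i\bar v_iP_{i,t}$.
\item[(T5)] $\sum_{e,e'}\bar z_{t,a,a',e,e'}\,\bar u'_e\bar u''_{e'}=\sum_{i,l,l'}\bar v_iB^{i,t}_{l,a,l',a'}\,\bar y'_l\bar y''_{l'}$.
\item[(T6)] If $v_j=0$, then $z_j=0$.
\end{enumerate}
These tests can be evaluated without knowing the solution. By substitution, every triple from $E^\star$ passes.

\begin{lemma}\label{lem:sound}
Let $E=E_0\oplus\dots\oplus E_r$ with subspaces $E_j\subseteq G_j$. If $\dim E\ge d(r+1)$ and $E\ne E^\star$, then a uniformly random triple from $E$ fails with probability at least $1/8$.
\end{lemma}
\begin{proof}
Suppose that $\dim E\ge d(r+1)$ and that the failure probability is below $1/8$. We show $E=E^\star$. Each condition in (T1)--(T5) is the vanishing of a linear, bilinear or trilinear form. A nonzero form of this kind equals $1$ with probability at least $1/8$. So (T1)--(T5) hold identically on $E^3$.

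\medskip\noindent\textbf{Step 1: the spaces $E_j$ for $j\ge1$.}
Summing (T3) over $o$ shows that the nondegenerate form $v\cdot z'+z\cdot v'$ vanishes on $E_j$. Hence $\dim E_j\le d$. Call $j$ \emph{bad} if $E_j$ contains some $(0,z)$ with $z\ne0$, and \emph{good} otherwise. Each bad $j$ violates (T6) with probability at least $2^{-d}$, independently of the others. Since $(1-2^{-d})^{2^d}<1/2$, fewer than $2^d$ indices are bad.

\medskip\noindent\textbf{Step 2: the space $E_0$.}
Let $U=\{(y_1,\dots,y_r):(0,y_1,\dots,y_r)\in E_0\}$, and let $U_j$ be its projection to the $j$-th block. Then $\dim E_0\le d+\dim U$. For good $j$, the map $(v,z)\mapsto v$ is injective on $E_j$, and by (T2) its image is orthogonal to $U_j$. So $\dim E_j\le d-\dim U_j$.

Suppose $U\ne0$. By (T1), every nonzero element of $U$ has more than $2^d$ nonzero blocks. So $U_{j_0}\ne0$ for some good $j_0$, and the projection of $U$ to the good blocks other than $j_0$ is injective. It follows that $\sum_{j\text{ good}}\dim U_j>\dim U$. This gives $\dim E<d(r+1)$, a contradiction. Hence $U=0$, and each of $E_0,\dots,E_r$ has dimension exactly $d$.

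\medskip\noindent\textbf{Step 3: decoding.}
By Step 2, $E_0=\{(u,M_1u,\dots,M_ru)\}$ for some matrices $M_j$. By (T2) and its dimension, $E_j$ is the graph of $M_j^\top$. The sum of (T3) over $o$ shows that $M_j$ is symmetric. With $\Pi_o$ the projection to part $o$, (T3) then says $\Pi_oM_j=M_j\Pi_{\bar o}$. So $M_j$ has the shape \eqref{eq:M}.

The first $r_0$ of these matrices define matrices $X,Z$ with $\bar y=X\bar u$ and $\bar z=Z^\top\bar v$ on $E$. The vectors $\bar v,\bar u',\bar u''$ range over all possible values. Hence (T5) gives \eqref{eq:Z}, and (T4) then gives \eqref{eq:quad}. Thus $X$ is the unique solution, and (T1) determines the remaining $M_j$. So $E=E^\star$.
\end{proof}

\subsection{Invariant Sets with Many Additive Quadruples}

For an integer $K\ge3$, let $W=G^K=\bigoplus_jG_j^K$. View the elements of $G_j^K$ as matrices with $K$ columns. The group $\Gamma=\mathrm{GL}_K(\F)^{r+1}$ acts on $W$, with its $j$-th factor acting on $G_j^K$ by right multiplication. We use three facts.
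\begin{enumerate}
\item[(G1)] The invariant subspaces are exactly the spaces $E^K$ with $E=\bigoplus_jE_j$, $E_j\subseteq G_j$. Indeed, differences of transvections and the identity generate the full matrix algebra on each factor.
\item[(G2)] Every nonzero element of such a quotient $W/E^K$ has an orbit of size at least $2^K-1$. Indeed, a nonzero row can be sent to any other nonzero row.
\item[(G3)] If $|\mathrm{GL}_K(\F)|>J!$, then $\Gamma$ acts trivially on every set of at most $J$ elements, because $\mathrm{GL}_K(\F)$ is simple.
\end{enumerate}
The next lemma is an invariant form of Lemma~\ref{lem:bsg}. Its second step is a version of the theorem of Schlichting \cite{Sch} and Bergman and Lenstra \cite{BL}. We include a short proof of that step and claim no novelty for it.

\begin{lemma}\label{lem:inv}
For each $\varepsilon>0$ there are $\delta>0$ and $K_0$, depending only on $\varepsilon$, such that the following holds for $K\ge K_0$. If $S\subseteq W$ is nonempty and invariant, and $\En(S)\ge\varepsilon|S|^3$, then some invariant subspace $U_0$ satisfies $|S\cap U_0|\ge\delta\max\{|S|,|U_0|\}$.
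\end{lemma}
\begin{proof}
Take $\delta_1$ and $w+U$ from Lemma~\ref{lem:bsg}. Let $\mathcal O$ be the orbit of $U$. On subspaces we use the $\Gamma$-invariant metric $\dist(V,V')=\dim V+\dim V'-2\dim(V\cap V')$. Put $J=\lceil2/\delta_1\rceil$ and $D=2\log_2(J^2/\delta_1)$.

\medskip\noindent\textbf{Step 1: $\mathcal O$ has bounded diameter.}
Every image of $w+U$ under $\Gamma$ contains at least $\delta_1|S|$ points of $S$. By inclusion--exclusion, among any $J$ images there are two that share at least $|S|/J^2\ge\delta_1|U|/J^2$ points. Their underlying subspaces are then within distance $D$.

Join two members of $\mathcal O$ if their distance is at most $D$. This graph has no independent set of size $J$. So it has fewer than $J$ components, and every shortest path has fewer than $2J$ edges. The group permutes the components transitively. By (G3) there is only one component when $K$ is large. Hence $\mathcal O$ has diameter at most $D'=2JD$.

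\medskip\noindent\textbf{Step 2: a nearby invariant subspace.}
Let $\Phi(V)$ be the average distance from $V$ to the members of $\mathcal O$. For every subspace $U'$,
\[
\dim((V+V')\cap U')+\dim(V\cap V'\cap U')\ge\dim(V\cap U')+\dim(V'\cap U').
\]
Hence $\Phi(V+V')+\Phi(V\cap V')\le\Phi(V)+\Phi(V')$, and the minimizers of $\Phi$ are closed under intersection. The smallest minimizer $U_0$ is therefore invariant. It satisfies $\dist(U_0,U)=\Phi(U_0)\le\Phi(U)\le D'$.

\medskip\noindent\textbf{Step 3: removing the shift.}
The coset $w+U$ meets at most $2^{D'}$ cosets of $U_0$, and $|U_0|\le2^{D'}|U|$. So with $\delta=\delta_14^{-D'}$, some coset of $U_0$ contains at least $\delta\max\{|S|,|U_0|\}$ points of $S$. There are at most $1/\delta$ such cosets, and $\Gamma$ permutes them. For large $K$, (G3) shows that each is fixed. By (G2), the only fixed coset is $U_0$.
\end{proof}

Let $\mathcal T\subseteq W$ consist of the tuples $(g_1,\dots,g_K)$ in which $(g_{3i-2},g_{3i-1},g_{3i})$ passes for every $i\le K/3$. Put
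\[
H=(E^\star)^K\subseteq\mathcal T,\qquad N_1=|H|=2^{Kd(r+1)},\qquad N_2=|H^\perp|=|W|/N_1 .
\]
The numbers $N_1$ and $N_2$ are known without the solution.

\begin{lemma}\label{lem:energy}
Let $\varepsilon,\eta\in(0,1)$ and $K\ge K_1(\varepsilon,\eta)$. Then every invariant set $S\subseteq\mathcal T\setminus H$ with $|S|\le N_1/\eta^2$ has $\En(S)\le\varepsilon N_1^3$.
\end{lemma}
\begin{proof}
Otherwise $|S|\ge\varepsilon^{1/3}N_1$ and $\En(S)\ge\varepsilon\eta^6|S|^3$. Lemma~\ref{lem:inv} and (G1) give $E=\bigoplus_jE_j$ with $|S\cap E^K|\ge\delta\max\{|S|,|E^K|\}$, where $\delta=\delta(\varepsilon,\eta)$. In particular $|E|^K\ge\delta\varepsilon^{1/3}|E^\star|^K$. For large $K$ this forces $\dim E\ge\dim E^\star$. Also $E\ne E^\star$, since $S$ avoids $H$. By Lemma~\ref{lem:sound}, at most a fraction $(7/8)^{\lfloor K/3\rfloor}$ of $E^K$ lies in $\mathcal T$. This is less than $\delta$ for large $K$, a contradiction.
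\end{proof}

\subsection{A Real Subspace with One Sparse Direction}

For $f:W\to\R$, let $\hat f(\xi)=N_1^{-1}\sum_wf(w)(-1)^{\xi\cdot w}$. With this normalization, $\widehat{1_H}=1_{H^\perp}$. Thus $1_H$ attains equality in the uncertainty principle, as observed for subgroups by Donoho and Stark \cite{DS}. Write $|f|_{(i)}^2=N_i^{-1}\sum f^2$. Parseval's identity becomes $|f|_{(1)}=|\hat f|_{(2)}$.

Let $\Omega$ be the disjoint union of two copies of $W$. Let $\mu$ give mass $1/(2N_i)$ to each point of the $i$-th copy. We regard the pair $F=(f,\hat f)$ as one function on $\Omega$. Its $L^2(\mu)$ norm is $\norm F_\mu=|f|_{(1)}$. Define
\[
\mathcal V=\{(f,\hat f):f\text{ is $\Gamma$-invariant and supported in }\mathcal T\}.
\]
The indicators of the orbits contained in $\mathcal T$ give a rational basis, computable in time polynomial in $|\Omega|$ and $L$. The space $\mathcal V$ contains $F^\star=(1_H,1_{H^\perp})$, which is the indicator of a set of $\mu$-measure one.

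\begin{prop}\label{prop:diffuse}
For each $\eta\in(0,1)$ there is $K$, depending only on $\eta$, such that every $F\in\mathcal V$ orthogonal to $F^\star$ satisfies
\[
\int_{\{|F|\le\eta\norm F_\mu\}}F^2\,d\mu\ \ge\ \frac15\norm F_\mu^2 .
\]
\end{prop}
\begin{proof}
Let $F=(f,\hat f)$ have norm one. Orthogonality means $\sum_Hf=0$. Put $S'=\{|\hat f|>\eta\}$, so that $|S'|\le N_2/\eta^2$, and put $\Lambda=30/\eta$. Write $f=f_0+f_1+f_2+f_3$. Here $f_0=f1_H$, and $f_1,f_2,f_3$ are the parts of $f$ outside $H$ on which $|f|>\Lambda$, $\eta<|f|\le\Lambda$ and $|f|\le\eta$, respectively. We claim that $|\hat f_i1_{S'}|_{(2)}\le1/30$ for $i=0,1,2$.

\medskip\noindent\textbf{Term $f_0$.}
The function $\hat f_0$ is constant on cosets of $H^\perp$ and vanishes on $H^\perp$. It is invariant, because $\Gamma$ is closed under transposition. Its squared values, one for each coset, sum to at most $1$. By (G2) applied to $W/H^\perp$, we have $\hat f_0^2\le1/(2^K-1)$ everywhere. So $|\hat f_01_{S'}|_{(2)}\le\eta^{-1}(2^K-1)^{-1/2}\le1/30$ for large $K$.

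\medskip\noindent\textbf{Term $f_1$.}
We have $|\hat f_1|\le N_1^{-1}\sum|f_1|\le1/\Lambda$ everywhere. So $|\hat f_11_{S'}|_{(2)}\le1/(\eta\Lambda)=1/30$.

\medskip\noindent\textbf{Term $f_2$.}
The support $S$ of $f_2$ is invariant, lies in $\mathcal T\setminus H$, and has at most $N_1/\eta^2$ points. By Lemma~\ref{lem:energy},
\[
\sum_\xi\hat f_2(\xi)^4\le|W|N_1^{-4}\Lambda^4\En(S)\le\varepsilon\Lambda^4N_2 .
\]
The Cauchy--Schwarz inequality gives $|\hat f_21_{S'}|_{(2)}^2\le\Lambda^2\sqrt\varepsilon/\eta$. Choose $\varepsilon$ to make this $1/900$.

\medskip
Now let $a$ and $b$ be the respective norms of the parts of $f$ and $\hat f$ that are at most $\eta$ in absolute value. Since $|\hat f_3|_{(2)}\le a$, we obtain $1\le|\hat f1_{S'}|_{(2)}+b\le1/10+a+b$. The integral in the statement equals $(a^2+b^2)/2\ge(9/10)^2/4>1/5$.
\end{proof}

\subsection{Hardness Above the Threshold}

Fix $p$ and $\beta$ as in Theorem~\ref{thm:main}, and set
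\[
p_0=\min\{p,\tfrac12\},\quad\pi_0=\min\{1,2(1-p)\},\quad\lambda=\frac{\beta(1-\beta)}{\pi_0},\quad\nu=\sqrt{\pi_0\lambda},\quad\eta=\frac{p_0\sqrt\lambda}{30}.
\]
Then $1-p=\pi_0(1-p_0)$ and $\lambda\le1/4$. Take $K$ from Proposition~\ref{prop:diffuse}. Note that $K$ does not depend on $s$ or $L$.

Let $F_1,\dots,F_{n_0}$ be a rational orthogonal basis of $\mathcal V_0=\{F\in\mathcal V:\int F\,d\mu=0\}$, scaled to have norms in $[1,2]$. Let $F_0$ be the element of $\mathcal V$ of least norm subject to $\int F_0\,d\mu=1$. All of these are computable by exact linear algebra. Let $n$ be the least integer above $|\Omega|^9$ for which $pn$ and $\beta n$ are integers, and let $m=Rn$. For $\vx=(\vx',\vx'')\in\R^{n_0}\times\R^{n-n_0}$, put $F_\vx=\sum_{j=1}^{n_0}x_jF_j$. Then $\norm{\vx'}\le\norm{F_\vx}_\mu\le2\norm{\vx'}$.

We draw the $m$ equations independently, as follows. Select each $\omega\in\Omega$ independently with probability $\lambda\mu(\omega)$, and let $Y(F)$ be the sum of $F$ over the selected points. Thus
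\[
\E Y(F)=\lambda\int F\,d\mu,\qquad\operatorname{Var}Y(F)\le\lambda\norm F_\mu^2 .
\]
Independently draw $\chi\sim\mathrm{Bernoulli}(\pi_0)$ and a standard Gaussian $\vg\in\R^{n-n_0}$. The equation is
\begin{equation}\label{eq:row}
\va=\big(\chi Y(F_1),\dots,\chi Y(F_{n_0}),\ \nu\vg\big),\qquad b=-\chi Y(F_0).
\end{equation}
The Gaussian columns make the row norms nearly equal and fix the aspect ratio. Define $\xopt$ by $F_{\xopt}=F^\star-F_0$ and $(\xopt)''=0$. Since $F_0\perp\mathcal V_0$, we have $\norm\xopt\le1$. Moreover,
\begin{equation}\label{eq:corr}
\ip\va\xopt-b=\chi Y(F^\star),
\end{equation}
which is nonzero with probability at most $\pi_0\lambda=\beta-\beta^2$.

For $\vx\ne0$, write $F_\vx=\theta F^\star+F'$ with $F'\perp F^\star$, and define
\[
\zeta_\vx=Y(F_\vx)+\nu\ip\vg{\vx''},\qquad v^2=\lambda\norm{F'}_\mu^2+\nu^2\norm{\vx''}^2,\qquad\varpi_\vx=\max\{\lambda|\theta|,v\}.
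\]
When $\chi=1$, we have $\ip\va\vx=\zeta_\vx$. We record that
\begin{equation}\label{eq:varpi}
2\varpi_\vx^2\ge\lambda^2\norm{\vx'}^2+\nu^2\norm{\vx''}^2 .
\end{equation}
Since $\int F_\vx\,d\mu=0$, we also have
\begin{equation}\label{eq:split}
\zeta_\vx=\theta\,(Y(F^\star)-\lambda)+\zeta',\qquad\zeta'=Y(F')-\E Y(F')+\nu\ip\vg{\vx''},\qquad\E(\zeta')^2\le v^2 .
\end{equation}

\begin{lemma}\label{lem:small}
For all $\vx\ne0$ and $t>0$, we have $\PP(|\zeta_\vx|\le t)\le14t/\varpi_\vx+p_0/4$.
\end{lemma}
\begin{proof}
Put $\mathfrak m=\lambda|\theta|$. Since $Y(F^\star)$ is an integer, the first term of $\zeta_\vx$ in \eqref{eq:split} always has absolute value at least $\mathfrak m$. This settles the case $v=0$, so assume $v>0$.

Let $I$ be the set of points outside the support of $F^\star$ at which $|F'|\le\eta\norm{F'}_\mu$. By Proposition~\ref{prop:diffuse},
\[
\int_I(F')^2d\mu\ge(\tfrac15-\eta^2)\norm{F'}_\mu^2\ge\tfrac16\norm{F'}_\mu^2 .
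\]
So the centered contribution of $I$ to $Y(F')$ has variance at least $\lambda\norm{F'}_\mu^2/12$. Let $\zeta_1$ be this contribution plus $\nu\ip\vg{\vx''}$. Its variance $\sigma^2$ is at least $v^2/12$. Apply the Berry--Esseen theorem to the contribution of $I$ and convolve with the Gaussian term. This shows that $\zeta_1$ is within Kolmogorov distance $\eta\sqrt{12/\lambda}\le p_0/8$ of $N(0,\sigma^2)$.

The remainder $\zeta_2=\zeta_\vx-\zeta_1$ is independent of $\zeta_1$. So it suffices to show $\PP(|\gamma+\zeta_2|\le t)\le14t/\varpi_\vx$ for an independent $\gamma\sim N(0,\sigma^2)$. Given any value of $\zeta_2$, this probability is at most $3t/v$. That is enough if $\mathfrak m\le v$.

Suppose $\mathfrak m>v$. We may assume $t\le\mathfrak m/4$. The variable $\zeta_2-\theta(Y(F^\star)-\lambda)$ is centered and has variance at most $v^2$. Chebyshev's inequality gives $\PP(|\zeta_2|<\mathfrak m/2)\le4v^2/\mathfrak m^2$. Every centered normal density is at most $1/\mathfrak m$ outside $[-\mathfrak m/4,\mathfrak m/4]$. Hence the probability is at most
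\[
\frac{2t}{\mathfrak m}+\frac{4v^2}{\mathfrak m^2}\cdot\frac{3t}v\le\frac{14t}{\mathfrak m}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:system}
Let $R\ge R_0(p,\beta)$ be fixed and let $L$ be large. With probability at least $1/2$, the system \eqref{eq:row} is $\beta$-corrupted after row normalization and has $\kappa_p\le C(1-p)/(p^3\beta)$. If $p=1/2$, then on the same event $\Delta\le1/(2\sqrt\beta)+C$. This remains true if the entries of $\nu\vg$ are rounded to multiples of $1/m$.
\end{lemma}
\begin{proof}
Put $t_1=p_0\lambda/168$ and $t_2=p_0\nu/4$. Let $\delta>0$ be small in terms of $p$ and $\beta$. For large $R$, and then large $L$, the following hold together with probability at least $1/2$, before normalization.
\begin{enumerate}
\item[(a)] At most $\beta m$ equations are violated by $\xopt$.
\item[(b)] For $\phi\in\{\phi_{t_1},\phi_{t_2},|\cdot|\}$ and all unit $\vx$, the average of $\phi(\ip{\va_i}\vx)$ is within $\delta$ of its mean.
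\item[(c)] $\norm{\mA\vx}\le(1+\delta)\nu\sqrt m\,(\norm{F_\vx}_\mu+\norm{\vx''})$ for all $\vx$.
\item[(d)] All row norms lie between $(1-\delta)\nu\sqrt n$ and $(1+\delta)\nu\sqrt n$.
\end{enumerate}
Here (a) follows from \eqref{eq:corr}, and (b) from Lemma~\ref{lem:unif} with $D=4n$ and Markov's inequality.

For (c) and (d), note that $\mu(\omega)\ge1/|\Omega|$ and $n_0\le|\Omega|$. So the first block of each row has norm at most $2|\Omega|^2$. The empirical second moment matrix of that block therefore has mean squared Frobenius error at most $16|\Omega|^8/m=o(1)$. Its expectation satisfies $\E(\chi Y(F_\vx))^2\le\nu^2\norm{F_\vx}_\mu^2$. With probability $1-o(1)$, the standard Gaussian block has norm at most $(1+2R^{-1/2})\sqrt m$, and all its rows have norm $(1+o(1))\sqrt n$; see \cite{Ver}. This gives (c) and (d).

Rounding moves each row by $o(1)$, which is absorbed in $\delta$. It does not affect (a), since $(\xopt)''=0$.

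\medskip\noindent\textbf{The condition number.}
Let $\vx$ be a unit vector and $|\tau|\ge pm$. Suppose first that $\norm{\vx'}\ge1/2$. Then $\varpi_\vx\ge\lambda/3$ by \eqref{eq:varpi}, and Lemma~\ref{lem:small} gives
\[
\PP(|\ip\va\vx|>t_1)\ge\pi_0(1-p_0/2)=1-p+\pi_0p_0/2 .
\]
By \eqref{eq:trim} and (b), $\norm{\mA_\tau\vx}^2\ge m\pi_0p_0t_1^2/4$.

Otherwise $\norm{\vx''}\ge1/2$, and the Gaussian block alone gives $\PP(|\ip\va\vx|\le t_2)\le2t_2/\nu=p_0/2$. In the same way, $\norm{\mA_\tau\vx}^2\ge mp_0t_2^2/4$.

Together the two cases give $\sigma_{p,\min}^2\ge c\,m\pi_0p_0^3\lambda^2$. By (c), $\smax^2\le16m\pi_0\lambda$. Hence
\[
\kappa_p\le\frac C{p_0^3\lambda}\le\frac{C'(1-p)}{p^3\beta}.
\]

\medskip\noindent\textbf{The distortion.}
Let $p=1/2$, so that $\chi=1$ and $\nu^2=\lambda=\beta(1-\beta)$. Lemma~\ref{lem:small} with $t=\varpi_\vx/56$ gives $\E|\zeta_\vx|\ge\varpi_\vx/90$. In particular,
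\begin{equation}\label{eq:l1}
v\le90\,\E|\zeta_\vx|\qquad\text{and}\qquad\E|\zeta_\vx|\ge\lambda\norm\vx/180 .
\end{equation}
Let $\mathcal E$ be the event $Y(F^\star)>0$, whose probability is at most $\lambda$. Since $\E\zeta_\vx=0$, \eqref{eq:split} gives
\[
\E|\zeta_\vx|\ge2\,|\E(\zeta_\vx1_{\mathcal E})|\ge2\lambda(1-\lambda)|\theta|-2\sqrt\lambda\,v .
\]
Combining this with (c) and \eqref{eq:l1}, we get
\[
\frac{\norm{\mA\vx}}{\sqrt m}\le(1+\delta)\big(\sqrt\lambda\,|\theta|+2v\big)\le(1+\delta)\Big(\frac1{2\sqrt\lambda\,(1-\lambda)}+C\Big)\E|\zeta_\vx| .
\]
By (b) and \eqref{eq:l1}, $\norm{\mA\vx}_1/m\ge(1-180\delta/\lambda)\,\E|\zeta_\vx|$. For small $\delta$, it follows that $\Delta\le1/(2\sqrt\beta)+C$.

\medskip
Finally, by (d), normalizing the rows changes $\kappa_p$ and $\Delta$ by factors $1+O(\delta)$. For $\delta\le\sqrt\beta$, this only changes the absolute constants.
\end{proof}

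\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:sharp}]
Suppose that a polynomial-time algorithm achieves some $\rho<1$ on the class in question, with $p=1/2$ in the case of Theorem~\ref{thm:sharp}. We use it to decide 3-SAT.

\medskip\noindent\textbf{Step 1: quadratic equations.}
Take a formula with $N$ variables and $N'$ clauses. A clause says that a product $l_1l_2l_3$ of affine functions over $\F$ vanishes. Replace it by $w=l_1l_2$ and $wl_3=0$, with a new variable $w$. Add at most $N+2$ random affine equations in the original variables, as in Valiant and Vazirani \cite{VV}. If the formula is satisfiable, exactly one solution remains with probability $\Omega(1/N)$. Pad with variables set to zero and with trivial equations. This gives a system \eqref{eq:quad} with $L\le N+N'+O_s(1)$. Construct \eqref{eq:row} from it, with rounded entries. By Lemma~\ref{lem:system}, a satisfiable formula yields a member of the class with probability $\Omega(1/N)$.

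\medskip\noindent\textbf{Step 2: recovering the assignment.}
Replacing $\vb$ by $\vb-\mA\vx$ replaces $\xopt$ by $\xopt-\vx$ and keeps the system in the class. So a constant number of calls gives, with constant probability, a vector $\vx$ with $\norm{\vx-\xopt}\le1/20$. Write $F_0+F_\vx=(f,\hat f)$. Then $|f-1_H|_{(1)}\le1/10$, so the set $\tilde H=\{f>1/2\}$ differs from $H$ in at most $N_1/25$ points. Consequently
\[
H=\{w\in W:|\tilde H\cap(\tilde H+w)|\ge N_1/2\}.
\]
From $H$ we read off $E^\star$, and from $E^\star$ the assignment. We abandon an attempt if the construction is undefined or the time bound is exceeded, and we accept only after checking the assignment. So $O(N)$ attempts decide the formula with bounded, one-sided error.

\medskip\noindent\textbf{Step 3: running time.}
By \eqref{eq:dim}, $|\Omega|\le2^{1+32KL/s}$. The total time is at most $|\Omega|^{C_1}$ times a polynomial in $L$, where neither $C_1$ nor $K$ depends on $s$. Taking $s$ large, we decide 3-SAT in time $O(2^{\varepsilon(N+N')})$ for any prescribed $\varepsilon>0$. By the sparsification lemma \cite{IPZ}, this contradicts randomized ETH.
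\end{proof}

\section{Clipped vs Discarded Residuals}\label{sec:stall}

The square in Theorem~\ref{thm:cjnr} is a property of QuantileABK and cannot be removed by a better analysis.

\begin{prop}\label{prop:stall}
Let $q=3/4$ and $\beta=1/D$ for an integer $D\ge12$. There is a $\beta$-corrupted system with $\beta\kappa_{q-\beta}^2\le C$, and a point $\vx_0\ne\xopt$ that is fixed by \eqref{eq:qabk} for every step size.
\end{prop}
\begin{proof}
Let $n=D+1$, $\xopt=0$ and $\vx_0=(1,0,\dots,0)$, and let $m$ be a large multiple of $8D$. The uncorrupted rows have the form $(t,\sqrt{1-t^2}\,\mathbf u)$, with $\mathbf u$ uniform on the unit sphere of $\R^D$. We use three groups of rows.
\begin{itemize}
\item There are $m_1=(q-\beta)m$ rows with $t=\beta^{3/4}$, drawn in independent pairs $\pm\mathbf u$.
\item There are $(1-q)m+1$ independent rows with $t=\sqrt\beta$.
\item There are $m_3=\beta m-1$ corrupted rows equal to $\vx_0$. Their right hand side is $1+\varrho$, where $\varrho=m_1\beta^{3/2}/m_3<\sqrt\beta$.
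\end{itemize}
Then $Q_q(\vx_0)=\sqrt\beta$, and exactly the $qm-1$ rows of the first and third groups are accepted. The sum in \eqref{eq:qabk} is $(m_1\beta^{3/2}-m_3\varrho)\vx_0=0$.

By the law of large numbers, $\smax^2\le3\beta m$ with probability tending to one as $m\to\infty$. Put $t_0=\beta^{3/4}/5$. For a unit vector $\vx$, each uncorrupted row has $|\ip\va\vx|\ge t_0$ with probability at least $1/2$. If $|x_1|\ge1/2$, this follows from the symmetry of $\mathbf u$. Otherwise it follows because one-dimensional marginals of $\mathbf u$ have density at most $\sqrt D$.

Now $(1-\beta)/2-(1-q+\beta)\ge1/8$. Apply Lemma~\ref{lem:unif}, treating the two members of each pair separately, and then \eqref{eq:trim}. This gives $\sigma_{q-\beta,\min}^2\ge mt_0^2/16$ with probability tending to one. Hence $\kappa_{q-\beta}\le1200/\sqrt\beta$.
\end{proof}

On these systems $\beta\kappa_{q-\beta}=O(\sqrt\beta)$. So for small $\beta$, ClippedABK with the same quantile converges from every starting point.

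\section{Conclusion}\label{sec:conclusion}

The row-restricted condition number entered the study of quantile methods as a sufficient condition for convergence. Under randomized ETH, it also determines up to absolute constants the worst-case fraction of corruptions that any polynomial-time solver can tolerate within the uniqueness range. Clipping the residuals in an averaged block step attains this fraction. Other blockings, adaptive step sizes and residual histories may help on particular systems, but they can improve the worst-case tolerance by at most a constant factor.

Three questions remain. We found the sharp leading constant in terms of $\Delta$, but not in terms of $\kappa_p$. Our reduction has size $2^{\varepsilon L}$, so it does not prove NP-hardness. Finally, the hard systems are specially constructed, and it would be useful to know which structured families, such as those from tomography, allow a larger fraction of corruptions.

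\begin{thebibliography}{HNRS22}\small
\bibitem[AW09]{AW} S.~Aaronson and A.~Wigderson. Algebrization: a new barrier in complexity theory. \emph{ACM Trans. Comput. Theory} 1, 2009.
\bibitem[ABSS97]{ABSS} S.~Arora, L.~Babai, J.~Stern and Z.~Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. System Sci.} 54, 1997.
\bibitem[BBH+12]{BBH} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer and Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. \emph{STOC}, 2012.
\bibitem[BL89]{BL} G.~Bergman and H.~Lenstra. Subgroups close to normal subgroups. \emph{J. Algebra} 127, 1989.
\bibitem[BGLR25]{BGLR} V.~Bhattiprolu, V.~Guruswami, E.~Lee and X.~Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.
\bibitem[CT05]{CT} E.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory} 51, 2005.
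\bibitem[CJNR22]{CJNR} L.~Cheng, B.~Jarman, D.~Needell and E.~Rebrova. On block accelerations of quantile randomized Kaczmarz for corrupted systems of linear equations. arXiv:2206.12554.
\bibitem[DS89]{DS} D.~Donoho and P.~Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.} 49, 1989.
\bibitem[Fre77]{Fre} R.~Freivalds. Probabilistic machines can use less running time. \emph{IFIP Congress}, 1977.
\bibitem[GLR10]{GLR} V.~Guruswami, J.~Lee and A.~Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica} 30, 2010.
\bibitem[HNRS22]{HNRS} J.~Haddock, D.~Needell, E.~Rebrova and W.~Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. \emph{SIAM J. Matrix Anal. Appl.} 43, 2022.
\bibitem[Hub64]{Hub} P.~Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 1964.
\bibitem[IPZ01]{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.
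\bibitem[KT07]{KT} B.~Kashin and V.~Temlyakov. A remark on compressed sensing. \emph{Math. Notes} 82, 2007.
\bibitem[KL26]{KL} S.~Kudria and J.~Luo. Hardness of unique shortest vectors and bounded distance decoding. arXiv:2611.09497.
\bibitem[LT91]{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[LMW26]{LMW} H.~Lin, V.~Mirrokni and D.~Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.
\bibitem[LR23]{LR} J.~Lok and E.~Rebrova. A subspace constrained randomized Kaczmarz method for structure or external knowledge exploitation. arXiv:2309.04889.
\bibitem[Ruz99]{Ruz} I.~Ruzsa. An analog of Freiman's theorem in groups. \emph{Ast\'erisque} 258, 1999.
\bibitem[Sch80]{Sch} G.~Schlichting. Operationen mit periodischen Stabilisatoren. \emph{Arch. Math.} 34, 1980.
\bibitem[SR26]{SR} S.~Shvaiko and E.~Rebrova. Beyond the error horizon: averaged quantile Kaczmarz methods for corrupted and noisy linear systems. arXiv:2611.21926.
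\bibitem[Ste21]{Ste} S.~Steinerberger. Quantile-based random Kaczmarz for corrupted linear systems of equations. arXiv:2107.05554.
\bibitem[TV06]{TV} T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem[VV86]{VV} L.~Valiant and V.~Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47, 1986.
\bibitem[Ver18]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
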